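\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PB}{\overline{P_B}}
\newcommand{\om}{\omega}

\begin{document}

\title{Exponentially small error probability for regular LDPC codes generated in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The average block error probability of random regular low density parity check
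codes decays only polynomially in the length $N$, because of rare poor codes.
We show how to avoid these codes without changing the degrees. For all fixed
$3\le c<d$ we give a randomised algorithm that generates binary $(c,d)$-regular
codes in time $O(N)$, for a sequence of lengths whose successive ratios tend to
one. Every output has linear minimal distance. For each $\varepsilon>0$, except
with exponentially small probability, the output meets Gallager's bounds on the
relative distance and on the exponent of the weight spectrum to within
$\varepsilon$. On the binary symmetric channel with maximum likelihood decoding,
the error probability averaged over all outputs is exponentially small at every
flip rate below the maximum likelihood threshold of Gallager's ensemble. The
result is asymptotic, and its constants are far from practical.
\end{abstract}
\maketitle

\section{Introduction}

Low density parity check (LDPC) codes are usually drawn at random. Gallager
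\cite{Ga} proved that a typical code with $c\ge3$ checks per bit and $d$ bits per
check has minimal distance at least $(\delta_G-o(1))N$, where $N$ is the length
and $\delta_G>0$ is an explicit constant. For $(c,d)=(3,6)$ it is about $0.023$.
However, a polynomially small fraction of the codes have codewords of bounded
weight. The average block error probability $\PB$ therefore decays only as a
power of $N$, however good the channel is \cite{MB,vMK}. Gallager obtained
exponential decay by {\em expurgation}, that is, by discarding the codes of small
distance. This gives no efficient algorithm, since the known methods for
verifying a linear distance take exponential time \cite{DKP}.

Van Mourik and Kabashima \cite{vMK} raised the problem of expurgating
efficiently. They traced the polynomial term to finite subgraphs, and removed
short loops in linear average time so as to reduce it below any fixed power of
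$N$. They also observed that removing the dangerous subgraphs one generation at a
time gains only a factor $1/N$ per generation. Applebaum and Kachlon \cite{AK}
later excluded subgraphs of slowly growing size in polynomial time, and so
sampled expanders and LDPC codes with failure probability $N^{-\om(1)}$.

Explicit expanders \cite{SS,CRVW,Go,CRT,HLMRZ} give linear distance with
certainty, but they do not give the distance or the decoding threshold of a
random code of prescribed degrees. One can append the checks of an explicit code
of high rate to a random code. This removes the low weight codewords, but it adds
checks to every bit, so the result is no longer a $(c,d)$ code. To our knowledge,
no polynomial time procedure was known to reach Gallager's distance at the given
degrees with exponentially small failure probability.

In this paper we give such a procedure, for all $3\le c<d$, and it runs in linear
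time. It retains Gallager's bounds on the distance and on the weight spectrum. On
the binary symmetric channel it makes $\PB$ exponentially small all the way up to
the maximum likelihood threshold of the random ensemble.

The idea is to confine three of the $c$ layers of checks to very small sets of
bits, where exhaustive expurgation is affordable. The sets overlap according to
an expander, and local tests then exclude all codewords up to a linear weight.
The danger is that confining the checks creates new codewords. In spatially
coupled chains, for instance, it drives the exponent of the weight spectrum
towards its concave hull \cite{HMM}, which destroys Gallager's distance. Our main
observation is that the exponent for {\em two} layers is already strongly
concave. Two layers can thus be confined at no cost, and the surplus of concavity
pays for confining a third layer transversally to them.

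Several tools are borrowed. Placing small, exhaustively tested graphs on a
spectral expander is a standard method \cite{SS,AC,AD}, and our count of heavy
sets in section \ref{sec:low} follows Golowich \cite{Go} (see also \cite{CRT}).
To compare thresholds we use the interpolation method \cite{GT,Mo05,BGT}, in a
form close to that of Giurgiu, Macris and Urbanke \cite{GMU} for even $d$. For
odd $d$ we add the pinning argument of \cite{Mo08,RT}. That a large distance
sharpens the decoding transition is due to Tillich and Z\'emor \cite{TZ}. Lemma
\ref{lem:block} is a variant of this principle and of its list decoding form
\cite{PSW}.

The remaining sections are arranged as follows.
\begin{itemize}
\item[-] Section \ref{sec:def} recalls Gallager's ensemble and states the theorem.
\item[-] Section \ref{sec:ens} defines the locally expurgated ensemble.
\item[-] Section \ref{sec:wt} bounds its distance and weight spectrum.
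\item[-] Section \ref{sec:err} bounds its error probability.
\item[-] Section \ref{sec:alg} gives the algorithm, and section \ref{sec:sum} a summary.
\item[-] Appendices \ref{app:conc}, \ref{app:test} and \ref{app:int} prove the
concavity, the estimates for the local tests, and the interpolation inequality.
\end{itemize}

\section{Gallager codes, weight spectrum and the main result}\label{sec:def}

Fix integers $3\le c<d$. All codes are binary, logarithms are natural, $h$ is the
binary entropy function, and $\KL(a\|b)$ is the divergence between Bernoulli laws
of means $a$ and $b$. We identify a word $\bfx$ with its support and write
$|\bfx|$ for its weight.

A {\em layer} on a set of bits is a partition of that set into blocks of size
$d$, each block being a parity check. A {\em random layer} is a uniformly chosen
one. {\em Gallager's ensemble} consists of $c$ independent random layers on $N$
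bits, where $d$ divides $N$. Any $c$ layers give a $(c,d)$-regular parity check
matrix $A$, and hence a code of rate at least $1-c/d$. We write $\cW(A)$ for its
minimal distance and $\cN_w(A)$ for its number of codewords of weight $w$.

Let $G(y)=\frac12[(1+y)^d+(1-y)^d]$. A given word of weight $w$ satisfies a
random layer on $L$ bits with probability
\begin{equation}
\pi_L(w)=\binom Lw^{-1}[y^w]\,G(y)^{L/d}.
\end{equation}
Define
\begin{equation}
\psi(\om)=\inf_{y>0}\Big[\frac1d\ln G(y)-\om\ln y\Big],\qquad
\phi=\psi-h,\qquad \gamma_j=h+j\phi .
\end{equation}
These functions are finite and continuous on $I=[0,1]$ for even $d$, and on
$I=[0,1-1/d]$ for odd $d$. Outside $I$ they equal $-\infty$. Since
$[y^w]G^{L/d}\le e^{L\psi(w/L)}$, we have
\begin{equation}\label{eq:pi}
\pi_L(w)\le(L+1)\,e^{L\phi(w/L)} .
\end{equation}
From $G(y)\le(1+y)^d$ we get $\phi\le0$. From
$G(y)\le\cosh(dy)\le e^{d^2y^2/2}$, taken at $y^2=\om/d$, we get
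$\psi(\om)\le\frac\om2\ln(3d/\om)$. Combining this with
$h(\om)\ge\om\ln(1/\om)$ and $\binom Lw\ge(L/w)^w$ gives
\begin{equation}\label{eq:elem}
\phi(\om)\le\frac\om2\ln(3d\om),\qquad
\gamma_2(\om)\le\om\ln(3d),\qquad
\pi_L(w)\le\Big(\frac{3dw}{L}\Big)^{w/2}.
\end{equation}

In Gallager's ensemble $\E\,\cN_w=\binom Nw\pi_N(w)^c$, whose exponent is
$\gamma_c(w/N)$. Gallager's distance is
\begin{equation}
\delta_G=\inf\{\om>0:\gamma_c(\om)\ge0\}.
\end{equation}
It is positive by (\ref{eq:elem}), and less than $1/2$ because
$\gamma_c(1/2)=(1-c/d)\ln2>0$.

On the binary symmetric channel with flip rate $p<1/2$, the noise $\bfn$ has
independent bits of mean $p$. The maximum likelihood (ML) decoder returns a
vector of least weight with syndrome $A\bfn$. Let $P_B(A,p)$ be the probability
that this vector is not $\bfn$, and let $\PB(p)$ be its average over an ensemble.
The ML threshold of Gallager's ensemble is
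\begin{equation}
p_{ML}=\sup\{p\in(0,\tfrac12):\ \PB(p)\to0\text{ in Gallager's ensemble as }N\to\infty\}.
\end{equation}

Running times refer to a random access machine with words of $O(\log N)$ bits
that can draw a uniform integer from a range of size at most $N$ in one step.

\begin{theorem}
For all integers $3\le c<d$ there are a constant $\delta_0>0$, lengths
$N_s\to\infty$ with $N_{s+1}/N_s\to1$, and a randomised algorithm that, for every
sufficiently large $N=N_s$, outputs in time $O(N)$ a $(c,d)$-regular parity check
matrix $A$ made of $c$ layers, with the following properties.
\begin{itemize}
\item[(i)] Every output has $\cW(A)>\delta_0N$.
\item[(ii)] For every $\varepsilon>0$ there is $\kappa>0$ such that for all large
$N$, with probability at least $1-e^{-\kappa N}$,
\[
\cW(A)\ge(\delta_G-\varepsilon)N\qquad\text{and}\qquad
\cN_w(A)\le e^{N(\gamma_c(w/N)+\varepsilon)}\quad\text{for all }w .
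\]
\item[(iii)] For every $0<p<p_{ML}$ there is $E(p)>0$ such that for all large $N$
the ML block error probability on the binary symmetric channel, averaged over the
outputs, satisfies $\PB(p)\le e^{-E(p)N}$.
\end{itemize}
\end{theorem}

\section{Code ensembles and local expurgation}\label{sec:ens}

\subsection{Cells, clusters and bundles}

We fix the following constants, with no attempt to optimise them:
\begin{equation}\label{eq:const}
\om_0=(9d)^{-17},\qquad k=(9d)^{19},\qquad \theta=(9d)^{-9k},\qquad
\lambda=\frac{\theta}{2k^2},\qquad \delta_0=\frac{\theta^2}{2k^2}.
\end{equation}
For every $s$, the Margulis--Gabber--Galil graph is an $8$-regular multigraph on
$\mathbb Z_s^2$, given by affine maps, whose nontrivial eigenvalues have modulus
at most $5\sqrt2$ (see \cite{GG} and Theorem 8.2 of \cite{HLW}). Let $\Gamma$ be
a power of this graph, with exponent independent of $s$, whose random walk matrix
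has all nontrivial eigenvalues of modulus at most $\lambda$.

Consider the walks of $k-1$ steps in $\Gamma$, distinguishing parallel edges, and
write $v_1(u),\dots,v_k(u)$ for the vertices of a walk $u$. Put
$D=(\deg\Gamma)^{k-1}$, a constant. There are $s^2D$ walks, and for each $j$ and
$v$ exactly $D$ of them have $v_j(u)=v$. Set
\begin{equation}
m=d\,\big\lceil\sqrt{\ln s}\,\big\rceil,\qquad M=km,\qquad N=N_s=s^2DM .
\end{equation}
Then $N_{s+1}/N_s\to1$ and $m\to\infty$. We divide the $N$ bits into {\em cells}
of $m$ bits, one cell $(u,j)$ for each walk $u$ and each $1\le j\le k$. The cells
are grouped in two ways.
\begin{itemize}
\item The {\em cluster} $u$ is the union of the $k$ cells $(u,j)$. It has $M$ bits.
\item The {\em bundle} $(j,v)$ is the union of the $D$ cells $(u,j)$ with
$v_j(u)=v$. It has $Dm$ bits.
\end{itemize}
The clusters partition the bits, and so do the bundles. A cluster meets $k$
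bundles and a bundle meets $D$ clusters, each time in one cell.

\begin{lemma}\label{lem:mix}
(a) Let $a$ be a real function on clusters. For each bundle let $\bar a$ be the
mean of $a$ over the $D$ clusters that meet it. For the uniform laws on clusters
and on bundles, $\Var\bar a\le(2/k)\Var a$.

(b) Let $\cH$ be a set of bundles, let $t(u)$ be the number of them that meet the
cluster $u$, and let $\eta=\E\,t$ for a uniform cluster. Then
$\E\,t(t-1)\le\eta^2+\lambda k\eta$.
\end{lemma}

\begin{proof}
For a uniform walk each $v_j$ is uniform. For $i\ne j$ and any functions $y,y'$
on the vertices, the eigenvalue bound gives
\begin{equation}\label{eq:cov}
|\Cov(y(v_i),y'(v_j))|\le\lambda\sqrt{\Var y\,\Var y'} .
\end{equation}
For (a) put $Y_j=\E[a\mid v_j]-\E a$ and $V=\sum_j\E Y_j^2=k\Var\bar a$. By
(\ref{eq:cov}), $\Var\sum_jY_j\le(1+k\lambda)V\le2V$. Hence
$V=\Cov(a,\sum_jY_j)\le\sqrt{2V\Var a}$, that is, $V\le2\Var a$.

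For (b) let $\eta_j$ be the probability that $(j,v_j)\in\cH$, so that
$\eta=\sum_j\eta_j$. By (\ref{eq:cov}),
$\E\,t(t-1)\le\sum_{i\ne j}(\eta_i\eta_j+\lambda\sqrt{\eta_i\eta_j})
\le\eta^2+\lambda k\eta$.
\end{proof}

\subsection{The ensembles}

\noindent{\bf Confined (CF) ensemble.} The first and the second layer each
consist of a random layer on every cluster. The third consists of a random layer
on every bundle. The remaining $c-3$ layers are random layers on all $N$ bits.
All choices are independent.

\medskip
The two layers on a cluster form a $d$-regular bipartite multigraph, with the
checks as vertices and the $M$ bits as edges. A word satisfies these checks
exactly when it is an edge set with all degrees even. We impose two tests on each
cluster and one on each bundle.
\begin{itemize}
\item[(T1)] The graph of the cluster has no cycle with fewer than $8k$ edges.
\item[(T2)] Every word $\bfx$ on the cluster that satisfies its two layers has at
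most $|\bfx|/8+\sqrt M$ ones in each cell.
\item[(T3)] Let $\bfx$ be any word on the $D$ clusters meeting the bundle that
satisfies the two layers on each of these clusters and the layer on the bundle.
If $|\bfx|\le\theta DM$, then at most $|\bfx|/(2k)$ of its ones lie in the bundle.
\end{itemize}

\begin{lemma}\label{lem:test}
There is a constant $\rho>0$ such that, for all large $m$, two independent random
layers on a cluster pass (T1) and (T2) with probability at least $\rho$. Given
any $D$ clusters that pass (T1), a random layer on their bundle passes (T3) with
probability at least $1/2$.
\end{lemma}

The proof is in appendix \ref{app:test}.

\medskip
\noindent{\bf Locally expurgated (LE) ensemble.} Independently for each cluster,
choose its two layers uniformly among those that pass (T1) and (T2). Then,
independently for each bundle, choose its layer uniformly among those that pass
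(T3). Finally add $c-3$ independent random layers on all $N$ bits.

\medskip
The LE ensemble is the ensemble of the theorem. There are $N/M$ clusters and
$N/(Dm)$ bundles. By Lemma \ref{lem:test}, every function $X\ge0$ of the code
therefore satisfies
\begin{equation}\label{eq:transfer}
\E_{LE}X\le\rho^{-N/M}\,2^{N/(Dm)}\,\E_{CF}X=e^{o(N)}\,\E_{CF}X .
\end{equation}
Exponential estimates can thus be made in the CF ensemble.

\section{Evaluation of the weights of codewords}\label{sec:wt}

Given a word $\bfx$ of weight $\om N$, pick a cell uniformly at random. Let $f$,
$a$ and $b$ be the densities of $\bfx$ in that cell, in its cluster and in its
bundle. Let $\bar a$ be the mean density of the $D$ clusters that meet its
bundle. Then
\begin{equation}
a=\E[f\mid\text{cluster}],\qquad b=\E[f\mid\text{bundle}],\qquad
\bar a=\E[a\mid\text{bundle}],
\end{equation}
and all four variables have mean $\om$. In this section $\E$ and $\Var$ without a
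subscript refer to this random cell.

\subsection{Absence of low weights}\label{sec:low}

We prove part (i). Let $\bfx$ be a codeword of an LE code with $\om\le\delta_0$.
Call a bundle {\em heavy} if $\bar a>\theta$, and let $\cH$ be the set of heavy
bundles.

For a bundle that is not heavy, (T3) gives $Dm\,b\le DM\bar a/(2k)$, that is,
$b\le\bar a/2$. In every cell, (T2) gives $f\le ka/8+k/\sqrt M$. Averaging this
over a heavy bundle gives $b\le k\bar a/6$, once $N$ is so large that
$\sqrt M\ge24/\theta$. With $t$ as in Lemma \ref{lem:mix}(b), it follows that
\begin{equation}\label{eq:split}
\om=\E\,b\le\frac\om2+\frac k6\,\E[\bar a\,\one_\cH]=\frac\om2+\frac16\,\E[a\,t].
\end{equation}
Since $0\le a\le1$ and $t$ is a nonnegative integer, $at\le a+t(t-1)$. Markov's
inequality gives $\eta=k\Pr(\bar a>\theta)\le k\om/\theta$. By Lemma
\ref{lem:mix}(b) and (\ref{eq:const}),
\begin{equation}
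\E[a\,t]\le\om+\om\Big(\frac{k^2\om}{\theta^2}+\frac{\lambda k^2}{\theta}\Big)\le2\om .
\end{equation}
Now (\ref{eq:split}) reads $\om\le5\om/6$. Hence $\bfx=0$, which proves (i).

\subsection{The weight spectrum}

The following property of two layers is proved in appendix \ref{app:conc}.

\begin{lemma}\label{lem:conc}
The function $\gamma_2(\om)+\om^2/(4d^2)$ is concave on $I$.
\end{lemma}

We use it to show that an uneven distribution of the weight among the cells gives
no advantage.

\begin{lemma}\label{lem:spec}
Uniformly in $w$, with $\om=w/N$,
\[
\E_{CF}\,\cN_w\le
\begin{cases}
e^{N\gamma_c(\om)+o(N)}&\text{if }\om_0\le\om\le1-\om_0,\\
e^{-w+o(N)}&\text{if }\om\le\om_0 .
\end{cases}
\]
\end{lemma}

\begin{proof}
Sort the words of weight $w$ by their profile, that is, by the function $f$ on
cells. There are at most $(m+1)^{N/m}=e^{o(N)}$ profiles, and at most
$e^{N\E h(f)}$ words have a given one. Apply (\ref{eq:pi}) twice to each cluster,
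once to each bundle, and once to each remaining layer. The prefactors multiply to
$e^{o(N)}$ because $m\to\infty$. Thus
\begin{equation}\label{eq:first}
\E_{CF}\,\cN_w\le\exp\Big\{N\max_f\Psi(f)+N(c-3)\phi(\om)+o(N)\Big\},\qquad
\Psi(f)=\E\big[h(f)+2\phi(a)+\phi(b)\big].
\end{equation}
Only profiles in which $a$ and $b$ take all their values in $I$ contribute.

Averaging within clusters gives $\E h(f)=\E h(a)-\E\KL(f\|a)$. Averaging within
bundles, with the joint convexity of the divergence, gives
$\E\KL(f\|a)\ge\E\KL(b\|\bar a)$. Therefore
\begin{equation}\label{eq:key}
\Psi(f)\le\E\gamma_2(a)+\E\big[\phi(b)-\KL(b\|\bar a)\big].
\end{equation}

{\em The range $\om_0\le\om\le1-\om_0$.} Lemma \ref{lem:conc} gives
\begin{equation}\label{eq:gain}
\E\gamma_2(a)\le\gamma_2(\om)-\frac{\Var a}{4d^2}.
\end{equation}
Since $\phi=(\gamma_2-h)/2$ and $\E h(b)=h(\om)-\E\KL(b\|\om)$, the concavity of
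$\gamma_2$ also gives
\begin{equation}
\E\phi(b)\le\phi(\om)+\tfrac12\E\KL(b\|\om).
\end{equation}
Next, Jensen's inequality for the logarithm gives, pointwise,
\begin{align}
\KL(b\|\om)-2\KL(b\|\bar a)
&=b\ln\frac{\bar a^2}{\om b}+(1-b)\ln\frac{(1-\bar a)^2}{(1-\om)(1-b)}\nonumber\\
&\le\ln\Big[\frac{\bar a^2}{\om}+\frac{(1-\bar a)^2}{1-\om}\Big]
\le\frac{(\bar a-\om)^2}{\om(1-\om)} .\label{eq:chi}
\end{align}
(If $\bar a\in\{0,1\}$ then $b=\bar a$, and the term with zero coefficient is
omitted.) Combining (\ref{eq:key})--(\ref{eq:chi}) with Lemma \ref{lem:mix}(a),
\begin{equation}
\Psi(f)\le\gamma_3(\om)-\Big[\frac1{4d^2}-\frac1{k\,\om(1-\om)}\Big]\Var a\le\gamma_3(\om),
\end{equation}
because $k\om(1-\om)\ge k\om_0/2\ge4d^2$. With (\ref{eq:first}) this is the first
bound.

{\em The range $\om\le\om_0$.} Put $\Lambda=\ln(9d)$. Both $-\phi(b)$ and
$\KL(b\|\bar a)$ are nonnegative. If $b\le(9d)^{-5}$, then
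$-\phi(b)\ge2\Lambda b$ by (\ref{eq:elem}). If $b>(9d)^{-5}$ and
$\bar a\le(9d)^{-8}$, then
$\KL(b\|\bar a)\ge b\ln(b/\bar a)-b\ge2\Lambda b$. In all cases,
\begin{equation}
\KL(b\|\bar a)-\phi(b)\ge2\Lambda\,b\,\one[\bar a\le(9d)^{-8}] .
\end{equation}
The excluded bundles carry at most half of the weight. Indeed $\Var a\le\om$, so
Lemma \ref{lem:mix}(a) gives
\begin{equation}
\E\big[b\,\one[\bar a>(9d)^{-8}]\big]\le(9d)^{16}\,\E\bar a^2
\le(9d)^{16}\Big(\om^2+\frac{2\om}k\Big)\le\frac\om2 .
\end{equation}
By (\ref{eq:key}) and (\ref{eq:elem}), $\Psi(f)\le\om\ln(3d)-\Lambda\om\le-\om$.
As $\phi\le0$, the second bound follows.
\end{proof}

We now prove part (ii). By (\ref{eq:transfer}), Lemma \ref{lem:spec} also holds
in the LE ensemble. There the weights $1\le w\le\delta_0N$ never occur, so
\begin{equation}\label{eq:small}
\Pr\nolimits_{LE}(\cW\le\om_0N)\le e^{-\delta_0N+o(N)} .
\end{equation}
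On the compact (possibly empty) interval $[\om_0,\delta_G-\varepsilon]$ the
function $\gamma_c$ is continuous and negative. The expected number of codewords
with relative weight in this interval is therefore exponentially small. This
proves the bound on $\cW$.

For $\om_0\le w/N\le1-\om_0$, the bound on $\cN_w$ follows from Markov's
inequality and a union bound over $w$. For $w/N<\om_0$ it follows from
(\ref{eq:small}) and $\gamma_c(0)=0$. Finally let $w/N>1-\om_0$. For odd $d$ no
word of this weight satisfies a layer. For even $d$ the all-one word is a
codeword, so $\cN_w=\cN_{N-w}$, and also $\gamma_c(\om)=\gamma_c(1-\om)$. This
completes the proof of (ii).

\section{Evaluation of the error probability}\label{sec:err}

A bound on the spectrum need not give the true threshold. We therefore compare
the CF ensemble directly with Gallager's, through the entropy of the noise given
the syndrome.

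\subsection{The conditional entropy}

Fix $0<p<p_{ML}$. By the definition of $p_{ML}$ there is $p'\in(p,1/2)$ such that
$\PB(p')\to0$ in Gallager's ensemble. Let $\bfn'$ be noise of rate $p'$. For a
family $\cF$ of checks, let $S(\cF)$ be the entropy of the syndrome of $\bfn'$.
Adding one check increases $S$ by an amount in $[0,\ln2]$. Put
\begin{equation}
H(A)=H(\bfn'\mid A\bfn')=Nh(p')-S(A).
\end{equation}

\begin{lemma}\label{lem:int}
Let a set $P$ of $L$ bits be divided into parts $P_1,P_2$, whose sizes are
multiples of $d$ and at least $L/3$. Let $\Pi$ be a random layer on $P$, and let
$\Pi'$ be the union of independent random layers on $P_1$ and $P_2$. For every
fixed family $\cF$ of checks on the $N$ bits,
\[
\E\,S(\cF\cup\Pi)\ge\E\,S(\cF\cup\Pi')-CL^{0.9},
\]
where $C$ depends only on $d$.
\end{lemma}

The proof is in appendix \ref{app:int}.

Every random layer used in the CF ensemble lives on a union of cells. Split a
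union of $r\ge2$ cells into $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$ cells,
apply Lemma \ref{lem:int} conditionally on all other checks, and repeat until
only single cells remain. One split costs $Cm^{0.9}r^{-0.1}$ per cell involved.
The values of $r$ met by one cell decrease by a factor of at least $3/2$ at each
split. Hence each cell pays $O(m^{0.9})$ in total.

At the end the code is a direct sum of $N/m$ independent Gallager codes of length
$m$. Since $m\to\infty$, their average error probability at $p'$ tends to zero.
By Fano's inequality each has expected conditional entropy $o(m)$. We conclude
that
\begin{equation}
\E_{CF}H(A)\le\frac Nm\big(o(m)+O(m^{0.9})\big)=o(N).
\end{equation}

Generate each random layer from a uniform ordering of its bits. A transposition
alters at most two checks, so it changes $H(A)$ by at most $2\ln2$. Expose the
$cN$ positions one by one. Azuma's inequality \cite{McD} then bounds
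$\Pr_{CF}(H\ge\E_{CF}H+\tau)$ by $e^{-\tau^2/(4cN)}$. With (\ref{eq:transfer})
we obtain, for every fixed $\zeta>0$,
\begin{equation}\label{eq:Hconc}
\Pr\nolimits_{LE}\big(H(A)>\zeta N\big)\le e^{-\zeta^2N/(4c)+o(N)} .
\end{equation}

\subsection{From the entropy to the block error}

\begin{lemma}\label{lem:block}
Let $\nu=\ln\frac{1-p'}{p'}$ and $\xi=\frac{p'-p}{1-p}$. For all large $N$, any
$A$ with $\cW(A)\ge\delta_0N$ and $H(A)\le\nu\xi\delta_0N/4$ satisfies
\[
P_B(A,p)\le2\exp(-\xi^2\delta_0^2N/32).
\]
\end{lemma}

\begin{proof}
Define
\[
F(\bfy)=\ln\sum_{\bfx:\,A\bfx=0}e^{\nu(|\bfy|-|\bfy+\bfx|)}
=-\ln\Pr(\bfn'=\bfy\mid A\bfn'=A\bfy).
\]
Then $\E F(\bfn')=H(A)$, and changing one bit of $\bfy$ changes $F$ by at most
$2\nu$. The bounded differences inequality \cite{McD} gives
\begin{equation}\label{eq:F}
\Pr\big(F(\bfn')\ge\nu\xi\delta_0N/2\big)\le\exp(-\xi^2\delta_0^2N/32).
\end{equation}
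Let $\bfn$ be noise of rate $p$. We may obtain $\bfn'$ from $\bfn$ by turning
each zero into a one with probability $\xi$, independently.

Fix any $\bfn$ on which ML decoding fails. There is then a codeword $\bfx\ne0$
with $|\bfn\cap\bfx|\ge|\bfx|/2$. Given $\bfn$, the mean of $|\bfn'\cap\bfx|$ is
at least $(1+\xi)|\bfx|/2$. Since $|\bfx|\ge\delta_0N$, Hoeffding's inequality
shows that $|\bfn'\cap\bfx|\ge(\frac12+\frac\xi4)|\bfx|$ with conditional
probability at least $1/2$, for large $N$. In that case
\[
F(\bfn')\ge\nu\big(2|\bfn'\cap\bfx|-|\bfx|\big)\ge\nu\xi\delta_0N/2 .
\]
Thus $P_B(A,p)/2$ is at most the left side of (\ref{eq:F}).
\end{proof}

Every LE code satisfies the distance hypothesis, by (i). Taking
$\zeta=\nu\xi\delta_0/4$ in (\ref{eq:Hconc}) gives
\begin{equation}
\PB(p)\le e^{-\zeta^2N/(4c)+o(N)}+2e^{-\xi^2\delta_0^2N/32},
\end{equation}
which proves part (iii).

\section{Linear time algorithm for the locally expurgated ensemble}\label{sec:alg}

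Label the bits of every cluster in the same way, and order the $D$ clusters of
every bundle. The algorithm has five steps.
\begin{enumerate}
\item List all pairs of layers on $M$ bits that pass (T1) and (T2). For every
$D$-tuple from this list and every $1\le j\le k$, list all layers on the union of
their $j$-th cells that pass (T3). Decide the tests by exhaustive search.
\item Enumerate the $s^2D$ walks, and record the cells of each bundle.
\item For each cluster, draw a uniform entry of the first list, write out its
checks, and store its index.
\item For each bundle, use $j$ and the $D$ stored indices to find its list, draw
a uniform entry, and write out its checks.
\item Draw the other $c-3$ layers by shuffling the $N$ bits.
\end{enumerate}
The lists are nonempty by Lemma \ref{lem:test}, and the output has exactly the LE
law. Step 1 concerns objects on at most $DM=O(m)$ bits, where
$m=O(\sqrt{\log N})$. It takes time and space $e^{O(m\log m)}=N^{o(1)}$. Steps
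2--4 take time $O(m)$ per cluster and per bundle, and step 5 takes time $O(N)$.
The total is $O(N)$ in the worst case. This completes the proof of the theorem.

\section{Summary}\label{sec:sum}

For every pair of degrees $3\le c<d$, the polynomial term in the error
probability of binary regular LDPC codes can be eliminated in linear time, along
a sequence of lengths whose successive ratios tend to one. Tests on sets of
$O(\sqrt{\log N})$ bits exclude all codewords up to a linear weight. The
structure that makes these tests effective preserves Gallager's distance bound
and his bound on the weight spectrum, and it does not lower the ML threshold on
the binary symmetric channel.

The result has three limitations. First, the constants in (\ref{eq:const}) are
enormous, so the algorithm is no substitute for loop removal at realistic
lengths. Second, the LE ensemble is not the uniform law on Gallager's good codes.
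Its outputs can fall short of the distance $\delta_G-\varepsilon$ with
exponentially small probability, and we do not claim that $E(p)$ equals the error
exponent of the ideally expurgated ensemble. Third, part (iii) concerns ML
decoding and provides no efficient decoder.

\appendix

\section{Concavity for two layers}\label{app:conc}

We prove Lemma \ref{lem:conc}. By continuity it suffices to show that
$\gamma_2''\le-1/(2d^2)$ in the interior of $I$.

Give each even word of length $d$ a probability proportional to $y^W$, where $W$
is its weight. The infimum defining $\psi(\om)$ is attained at the $y$ for which
$\E W=d\om$. Hence $\psi'(\om)=-\ln y$ and $\psi''(\om)=-d/\Var W$.

In terms of spins, this law is that of $d$ independent signs $\sigma_i$ of mean
$t=(1-y)/(1+y)\in(-1,1)$, conditioned on $\sigma_1\cdots\sigma_d=1$. Thus
\[
1-2\om=\E\sigma_1=\frac{t+t^{d-1}}{1+t^d},\qquad
\E\sigma_1\sigma_2=\frac{t^2+t^{d-2}}{1+t^d}.
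\]
With $\Sigma=\sum_{i=0}^{d-2}t^{2i}$, these give
\begin{equation}\label{eq:var}
4\om(1-\om)=\Var\sigma_1=\frac{(1-t^2)^2\,\Sigma}{(1+t^d)^2},\qquad
\Cov(\sigma_1,\sigma_2)=\frac{(1-t^2)^2\,t^{d-2}}{(1+t^d)^2}.
\end{equation}
Therefore $\Var W=d\om(1-\om)(1+r)$, where $r=(d-1)t^{d-2}/\Sigma$. Here $r>-1$
because $\Var W>0$. Since $\gamma_2=2\psi-h$,
\begin{equation}
-\gamma_2''(\om)=\frac1{\om(1-\om)}\cdot\frac{1-r}{1+r}.
\end{equation}
If $r\le0$, this is at least $4$. If $r>0$, put $\tau=|t|$, so that
$t^{d-2}=\tau^{d-2}$ and $t^d>0$. Then
\[
\Sigma\,(1-r)=\frac12\sum_{i=0}^{d-2}\big(\tau^i-\tau^{d-2-i}\big)^2
\ge(1-\tau^{d-2})^2\ge(1-\tau)^2 .
\]
In particular $1+r\le2$. By (\ref{eq:var}), $\om(1-\om)\le(1-\tau)^2\Sigma$.
Hence $-\gamma_2''\ge1/(2\Sigma^2)\ge1/(2d^2)$. \qed

\section{The probability of passing the local tests}\label{app:test}

We prove Lemma \ref{lem:test}.

\subsubsection{The test (T1)}

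Two independent random layers form the bipartite pairing model of degree $d$. In
this model the numbers of cycles with $2l$ edges, for $l$ in any fixed range,
converge to independent Poisson variables of means $(d-1)^{2l}/(2l)$
\cite{Wo,MWW}. This is also the law of loops discussed in \cite{vMK}. The
probability of (T1) thus tends to
$\exp[-\sum_{l=1}^{4k-1}(d-1)^{2l}/(2l)]>0$.

\subsubsection{The test (T2)}

A violating word has weight $w>\sqrt M$ and more than $w/8$ ones in some cell.
Among the words of weight $w$, the fraction with the latter property is at most
$k\,2^wk^{-w/8}$. By (\ref{eq:elem}),
$\binom Mw\pi_M(w)^2\le(3ed)^w\le(9d)^w$. Since $k^{1/8}\ge36d$, the expected
number of violating words is at most
\[
k\sum_{w>\sqrt M}\big(18d\,k^{-1/8}\big)^w\le k\sum_{w>\sqrt M}2^{-w}\longrightarrow0 .
\]
Together with the estimate for (T1), this proves the first assertion.

\subsubsection{The test (T3)}

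Let $L=DM$ be the number of bits in the $D$ clusters. A word of weight $W\ge1$
that satisfies their layers is a union of edge-disjoint cycles. By (T1) there are
at most $W/(8k)$ of them.

To encode the word, choose one edge in each cycle, and traverse the cycle
starting from the first-layer end of that edge. After each edge, record either
that the cycle is complete or which of the $d-1$ other edges comes next. The set
of chosen edges and this string of $W$ symbols determine the word. The number of
such words is therefore at most
\[
d^W\sum_{i\le W/(8k)}\binom Li\le d^W\Big(\frac{8ekL}W\Big)^{W/(8k)}
\le(3d)^W\Big(\frac LW\Big)^{W/(8k)} .
\]
Suppose that $W\le\theta L$ and that $w>W/(2k)$ of the ones lie in the bundle,
which has $L/k$ bits. By (\ref{eq:elem}), the word satisfies the layer on the
bundle with probability at most
\[
(3dkW/L)^{w/2}\le(3dkW/L)^{W/(4k)},
\]
where we used $3dk\theta\le1$. By (\ref{eq:const}),
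$(3dk)^2\theta\le(9d)^{-8k}$. Hence (T3) fails with probability at most
\[
\sum_{W\ge1}\Big[3d\,\big((3dk)^2\theta\big)^{1/(8k)}\Big]^W
\le\sum_{W\ge1}3^{-W}=\frac12 .
\]
This proves the second assertion. \qed

\section{Splitting a layer}\label{app:int}

We prove Lemma \ref{lem:int}. Implied constants depend only on $d$. We may assume
that $L$ is large, since a layer changes $S$ by at most $L\ln2$. Put
$\sigma_i=(-1)^{n'_i}$ and $\alpha_j=|P_j|/L$.

\subsubsection{Pinning}

Let $K=\lceil L^{0.9}\rceil$. Choose $l$ uniformly from $\{0,\dots,K-1\}$, and
choose $l$ independent uniform bits of $P$. Let $\cR$ consist of the checks of
weight one on these bits. Including $\cR$ changes any value of $S$ by at most
$K\ln2$.

Let $\cG$ be any fixed family of checks, and let $\bfz$ be the syndrome of
$\cG\cup\cR$. Write $\langle\cdot\rangle$ for the conditional expectation given
$\bfz$, and put
$C_{ii'}=\langle\sigma_i\sigma_{i'}\rangle-\langle\sigma_i\rangle\langle\sigma_{i'}\rangle$.

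Let $H_l\in[0,\ln2]$ be the mean of $H(\sigma_i\mid\bfz)$ over a uniform $i\in P$
and over $l$ pinned bits. For independent uniform $i,i'\in P$ and $l$ pinned
bits, the mean of the mutual information $I(\sigma_i;\sigma_{i'}\mid\bfz)$ is
$H_l-H_{l+1}$. Its average over $l$ is thus at most $(\ln2)/K$. Pinsker's
inequality gives $\E_\bfz C_{ii'}^2\le2I(\sigma_i;\sigma_{i'}\mid\bfz)$, and so
\begin{equation}\label{eq:pin}
\E_{\cR,\bfz}\ \frac1{L^2}\sum_{i,i'\in P}C_{ii'}^2\le\frac2K
\qquad\text{for every }\cG .
\end{equation}

\subsubsection{The interpolating ensembles}

A {\em row} is a string of $d$ labels from $\{1,2\}$. A {\em mixed} row has
independent labels of law $(\alpha_1,\alpha_2)$. A {\em pure} row repeats a
single label of that law. Let $T=\lfloor(L-L^{3/4})/d\rfloor$.

For $0\le t\le T$, take $t$ mixed rows and $T-t$ pure rows, all independent.
Replace the occurrences of each label $j$ by distinct, uniformly chosen bits of
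$P_j$. This gives $T$ disjoint checks, whose law as a family does not depend on
the order of the rows. If some label $j$ occurs more than $|P_j|$ times, we take
no checks instead. Let $S_t$ be the expected value of $S$ for these checks
together with $\cF$ and an independent $\cR$.

For $T$ or $T-1$ rows of either kind, $|P_j|$ exceeds the expected number of
labels $j$ by at least $L^{3/4}/3$. By Hoeffding's inequality, each part retains
at least $L^{3/4}/4$ unused bits, except with probability
$e^{-\Omega(\sqrt L)}$. The exceptional event contributes
$O(Le^{-\Omega(\sqrt L)})$ to each difference below, which is absorbed in the
error terms.

\subsubsection{One step}

To compare $S_{t+1}$ with $S_t$, condition on the $T-1$ checks made from their
common rows. Let $\cG$ consist of these checks and $\cF$. Let $Q_j\subset P_j$ be
the sets of unused bits, with $|Q_j|\ge L^{3/4}/4$. We may fill the last row from
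$Q_1,Q_2$ with replacement, at a cost $O(L^{-3/4})$. By the Taylor series of $h$
about $1/2$, a check on the bits $i_1,\dots,i_d$ increases $S$ by
\[
\ln2-\sum_{q\ge1}\frac{\E_\bfz\langle\sigma_{i_1}\cdots\sigma_{i_d}\rangle^{2q}}{2q(2q-1)} .
\]
Take $2q$ replicas $\sigma^{(1)},\dots,\sigma^{(2q)}$, independent given $\bfz$,
and define the overlaps
\[
X_j=\frac1{|Q_j|}\sum_{i\in Q_j}\sigma_i^{(1)}\cdots\sigma_i^{(2q)}\in[-1,1].
\]
Averaging over the last row, which is mixed for $S_{t+1}$ and pure for $S_t$,
gives
\begin{equation}\label{eq:step}
S_{t+1}-S_t=\sum_{q\ge1}\frac{\E\,\Delta_q}{2q(2q-1)}+O(L^{-3/4}),\qquad
\Delta_q=\big\langle\alpha_1X_1^d+\alpha_2X_2^d-(\alpha_1X_1+\alpha_2X_2)^d\big\rangle .
\end{equation}

For even $d$, convexity gives $\Delta_q\ge0$. For odd $d$ write
$x^d=x_+^d-x_-^d$, where $x_\pm=\max(\pm x,0)$. The function $x_+^d$ is convex,
so $\Delta_q\ge-\sum_j\alpha_j\langle(X_j)_-^d\rangle$. Now $\langle X_j\rangle$
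is an average of the numbers $\langle\sigma_i\rangle^{2q}$, and is therefore
nonnegative. Consequently
\[
\langle(X_j)_-^d\rangle\le\langle X_j^2\rangle-\langle X_j\rangle^2
=\frac1{|Q_j|^2}\sum_{i,i'\in Q_j}
\Big[\langle\sigma_i\sigma_{i'}\rangle^{2q}
-\big(\langle\sigma_i\rangle\langle\sigma_{i'}\rangle\big)^{2q}\Big]
\le\min(1,2q\chi_j)\le\sqrt{2q\chi_j},
\]
where $\chi_j$ is the mean of $|C_{ii'}|$ over $i,i'\in Q_j$. By (\ref{eq:pin}),
\[
\E_{\cR,\bfz}\,\chi_j^2\le\frac{L^2}{|Q_j|^2}\cdot\frac2K=O(L^{-0.4}),
\]
so $\E_{\cR,\bfz}\sqrt{\chi_j}=O(L^{-0.1})$. The series
$\sum_q\sqrt{2q}/(2q(2q-1))$ converges. For either parity of $d$, (\ref{eq:step})
thus gives $S_{t+1}\ge S_t-O(L^{-0.1})$. Summing over $t$,
\begin{equation}\label{eq:ends}
S_T\ge S_0-O(L^{0.9}).
\end{equation}

\subsubsection{The two ends}

If all rows are pure, add a random layer on the unused bits of each part. This
adds $O(L^{3/4})$ checks and produces the law of $\Pi'$. Removing $\cR$, we get
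$S_0=\E S(\cF\cup\Pi')+O(L^{0.9})$.

If all rows are mixed, the probability of a given sequence of $dT$ distinct bits
depends only on how many of them lie in $P_1$. Given the set $P^*$ of used bits,
the checks therefore form a random layer on $P^*$. We couple this layer with
$\Pi$. Take a uniform ordering of $P$, and replace the bits outside $P^*$ in its
first $dT$ positions, in order, by the bits of $P^*$ from the later positions.
The resulting ordering of $P^*$ is uniform, because the construction commutes
with permutations of $P^*$. The two layers differ in
$O(|P\setminus P^*|)=O(L^{3/4})$ checks. Hence
$S_T=\E S(\cF\cup\Pi)+O(L^{0.9})$, and (\ref{eq:ends}) proves the lemma. \qed

\end{document}
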